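\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ga}{\gamma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\textbf{Global minimizers of bounded regression losses\\ and robust Wald-type tests under a leverage condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In normal regression the minimum density power divergence estimator minimizes a bounded, non-convex loss, as do S- and MM-estimators. This paper determines, up to constants and in the worst case over fixed designs, when such a global minimizer is stable. Let $h$ be the largest leverage and $k$ the number of regressors. The errors are independent. The $i$-th has a symmetric law that satisfies an identifiability condition and is contaminated arbitrarily with probability $\eps_i$. A further $m$ responses may be overwritten. For smooth losses with scale in a compact range we prove that, if $h(\log 2k+\sum_i\eps_i^2+m)$ is below a constant, then with high probability the global minimizer is unique and all fitted values are accurate. None of the three terms can be reduced in order. At the normal model, the density power divergence Wald-type tests of a fixed number of restrictions keep their chi-square limits, and their non-central limits under contiguous contamination, whenever $h\log 2k\to0$. For balanced designs this means $k\log 2k=o(n)$. We also give a critical value that is asymptotically valid for every data-driven choice of the tuning parameter from a compact subinterval of $(0,\infty)$.
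\end{abstract}

\section{Introduction}\label{sec1}

Consider independent responses $Y_i=x_i^T\beta+e_i$, $i=1,\dots,n$, where the fixed $n\times k$ design matrix $X$ has rank $k$. Under the model $e_i\sim N(0,\phi)$, the minimum density power divergence estimator (MDPDE) $(\wh\beta_\tau,\wh\phi_\tau)$ with tuning parameter $\tau>0$ \cite{BHHJ,GB13} minimizes
\begin{equation}\label{dpd}
\phi^{-\tau/2}\Big[(1+\tau)^{-1/2}-\frac{1+\tau}{n\tau}\sum_{i=1}^n\exp\Big(-\frac{\tau(Y_i-x_i^Tb)^2}{2\phi}\Big)\Big]
\end{equation}
over $(b,\phi)$. Thus $\wh\beta_\tau$ is a global minimizer of $\sum_i\rho_\ga(Y_i-x_i^Tb)$ at the data-dependent value $\ga=\tau/\wh\phi_\tau$, where
\begin{equation}\label{loss}
\rho_\ga(x)=\ga^{-1}\big(1-\exp(-\ga x^2/2)\big),\qquad \psi_\ga(x)=\rho_\ga'(x)=x\exp(-\ga x^2/2).
\end{equation}
S- and MM-estimators have the same form with other bounded losses.

Basu, Ghosh, Martin and Pardo \cite{BGMP} built Wald-type tests on the MDPDE. They obtained chi-square null limits, and the limiting level and power when every observation is contaminated in its own direction with probability of order $n^{-1/2}$. Their regression theory assumes fixed $k$ and bounded covariates, and it is local in two ways. It rests on a consistent root of the estimating equations \cite{GB13}, and it measures robustness by influence functions. A bounded loss, however, can abandon a group of observations at a bounded price, so the global minimum may lie far from that root. Related effects of leverage on high breakdown estimators were noted in \cite{Stef}. We ask for which designs, and under how much contamination, the local theory describes the estimator defined by \eqref{dpd}.

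For convex losses, or for suitably chosen roots, there is a long line of results in terms of the largest leverage $h$ or the ratio $k/n$ \cite{Huber,YM,Portnoy,Mammen,LBE}. In particular, Mammen \cite{Mammen} obtained an expansion under $hn^{1/3}(\log n)^{2/3}\to0$. Less is known about global minimizers of bounded losses. Davies \cite{Davies90} treated fixed $k$. The closest earlier work is that of Smucler \cite{Smucler}, who proved asymptotic normality essentially when $k^3/n\to0$. Both require a fixed fraction of the design points to stay away from every hyperplane, which excludes even a one-way layout with many small groups. Landscape results such as \cite{MBM} concern random sub-Gaussian designs and a bounded parameter set. Lower bounds for the asymptotic breakdown point of the MDPDE with non-homogeneous data are given in \cite{JRBG}.

In this paper the errors have laws
\begin{equation}\label{model}
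(1-\eps_i)F_i+\eps_iH_i,\qquad i=1,\dots,n,
\end{equation}
where $F_i$ is symmetric and $H_i$ is arbitrary. This is the contamination in all directions of \cite{BGMP}; see \cite{DGKPX} for its minimax theory under a Gaussian design. In addition, $m$ responses may be overwritten after the data have been seen. We assume that the loss is bounded and smooth, that $\ga$ lies in a compact interval $\Gamma$, and that the expected loss under each $F_i$ has a well separated minimum at zero. These are Conditions (C1) and (C2) of Appendix \ref{appA}. No moments or densities are needed. The main result is that the global minimizer is unique and uniformly accurate, with high probability and for all $\ga\in\Gamma$ at once, as soon as
\begin{equation}\label{cond}
h\Big(\log 2k+\sum_{i=1}^n\eps_i^2+m\Big)\le c_0 .
\end{equation}
Nothing else is assumed about the design. Each term is needed: when any one of the three products is a large constant, there are designs on which the fitted values are arbitrarily wrong.

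Section \ref{sec2} proves the main result. Section \ref{sec3} derives the Wald-type tests, and Section \ref{sec4} applies the theory to the MDPDE in normal regression. Section \ref{sec5} contains examples, including those that show \eqref{cond} to be sharp. Section \ref{sec6} treats the use of a data-driven $\tau$ in testing, a question raised in \cite{BGMP}. The standard inequalities (T1)--(T5) that we quote are stated in Appendix \ref{appB}.

\section{The global minimizer under non-homogeneous errors}\label{sec2}

Let $V$ be the column space of $X$ and $P$ the orthogonal projection on $V$. Put $h_i=P_{ii}$ and $h=\max_ih_i$, so that $\sum_ih_i=k$. We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ for the Euclidean, maximum and operator norms. Functions of one variable act coordinatewise, $\circ$ is the coordinatewise product, and $1_J$ is the indicator vector of $J$. For $d\in\R^n$ let $P[d]=P\diag(d)P$, viewed as an operator on $V$. Inverses of such operators are extended by zero on $V^\perp$. For $v=X(b-\beta)\in V$ put
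\[
Q_\ga(v)=\sum_i\rho_\ga(e_i-v_i),\qquad N(v)=\sum_i\min(v_i^2,1).
\]
Finally, with $\eps=(\eps_1,\dots,\eps_n)$, let
\[
\ell=2+\log(k/h),\qquad \zeta=h(\ell+|\eps|^2).
\]
Under \eqref{cond}, $\zeta$ is as small as we wish if $c_0$ is small. For $v\in V$ and $d\in\R^n$,
\begin{equation}\label{basic}
v_i^2\le h_i|v|^2,\qquad \min(|v|_\infty^2,1)\le hN(v),\qquad \|P[d]\|\le\sqrt h\,|d|.
\end{equation}
The second inequality follows from the first and $N(v)\ge|v|^2/\max(|v|_\infty^2,1)$. The third follows from $\sum_iv_i^4\le h|v|^4$. The positive constants $c,C$ depend only on the loss family and on the number $\lambda$ in (C2), and may change from line to line.

\begin{theorem}\label{main}
Assume (C1) and (C2). There are $c_0,C>0$ such that, for every design satisfying \eqref{cond}, the following hold with probability at least $1-Ch/k$, simultaneously for all $\ga\in\Gamma$.
\begin{enumerate}
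\item[(a)] $Q_\ga$ has a unique global minimizer $u_\ga$ on $V$. It satisfies $|u_\ga|_\infty\le C\sqrt\zeta$ and
\begin{equation}\label{growth}
Q_\ga(u_\ga+v)-Q_\ga(u_\ga)\ge\tfrac12\lambda N(v)\qquad\text{for all }v\in V.
\end{equation}
\item[(b)] If any $m$ responses are replaced by any values, the new objective has a unique global minimizer $\wt u_\ga$. It satisfies $|\wt u_\ga-u_\ga|\le Cm\sqrt h$ and $|\wt u_\ga-u_\ga|_\infty\le Cmh$.
\end{enumerate}
\end{theorem}

The proof has two ingredients. We first construct a root near zero whose score vector has sub-Gaussian linear functionals. We then show that the vectors with $N(v)$ of order $t$ have, in effect, entropy $O(h\ell t)$, however large their entries are. This is small compared with the exponent of order $t$ available for each of them.

\subsection{A root near the true value}\label{local}

Let $\eta\in(0,1)$ be a small constant, fixed below. We generate the errors in two stages. In the first stage, independently, $y_i$ is the absolute value of a draw from $F_i$, $o_i$ is a draw from $H_i$, and $i$ is put in a set $I$ with probability $\pi_i=\max(\eta,\eps_i)$. In the second stage, independently over $i$, $e_i$ equals $o_i$ with probability $p_i=1_I(i)\eps_i/\pi_i$, and otherwise equals $\pm y_i$ with a fair sign. This produces \eqref{model}, and $|p|\le|\eps|/\eta$. Given the first stage, $e$ lies in the finite set $\Omega=\prod_i\Omega_i$, where $\Omega_i$ consists of $\pm y_i$ and, if $i\in I$, of $o_i$.

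Let $\lambda_\ga$ be the vector with entries $\int\psi_\ga'\,dF_i$. By (C2) these are at least $2\lambda$. Consider the first-stage event
\[
\mathcal A=\Big\{\sup_\ga\|P[\psi_\ga'(y)-\lambda_\ga]\|\le C\sqrt{h\ell},\quad \|P[1_I]\|\le2\eta\Big\}.
\]
We have $\|P[\pi]\|\le\eta+\sqrt\zeta$ by \eqref{basic}. Hence (T1), applied to $1_I-\pi$ and on a grid of mesh $\sqrt h$ in $\Gamma$, gives $\Pr(\mathcal A^c)\le C\exp(-\ell)$ once $c_0$ is small in terms of $\eta$. For the rest of this subsection we fix a first-stage outcome in $\mathcal A$.

Take a smooth odd function $\kappa$ with $\kappa(x)=x$ on $[-\eta,\eta]$, $|\kappa|\le2\eta$, $0\le\kappa'\le1$ and $\kappa''$ bounded. Define modified scores
\[
g_i(x)=\psi_\ga(e_i-\kappa(x))-\psi_\ga'(y_i)(x-\kappa(x)),\qquad g(v)=(g_i(v_i))_{i\le n}.
\]
For $|x|\le\eta$ we have $g_i(x)=\psi_\ga(e_i-x)$. Since $\psi_\ga'$ is even,
\begin{equation}\label{slope}
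|g_i'(x)+\psi_\ga'(y_i)|\le C\min(|x|,2\eta)+C\,1\{e_i\ne\pm y_i\},
\end{equation}
with $C$ independent of $\eta$. The last indicator is at most $1_I(i)$. We can therefore fix $\eta$ so small that $P[-g'(x)]\succeq\lambda$ on $V$ for all $x\in\R^n$, all $\ga$, and \emph{all} $e\in\Omega$. Then $-Pg$ is the gradient of a strongly convex function on $V$, and
\begin{equation}\label{strong}
\lambda|v-w|\le|P(g(v)-g(w))|,\qquad v,w\in V.
\end{equation}
Let $u=u_\ga(e)$ be the unique solution in $V$ of $Pg(u)=0$, and put $s=s_\ga(e)=g(u)$. On $\prod_i\{\pm y_i\}$ both $u$ and $s$ are odd functions of $e$. In Section \ref{global} this root is shown to be the minimizer of Theorem \ref{main}.

Perturbing one observation at a time, and using symmetry to remove the bias, is familiar for strongly convex losses \cite{LBE}. We need a deterministic bound for all such perturbations together. For $e,e'\in\Omega$, let $e^j$ be $e$ with its $j$-th entry replaced by $e_j'$.

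\begin{lemma}\label{infl}
Let $U$ be the matrix with columns $u(e^j)-u(e)$, $j\le n$. With $u=u(e)$, put
\[
D=-g'(u),\qquad \wt M=P[D]^{-1},\qquad \Delta=\psi_\ga(e'-\kappa(u))-\psi_\ga(e-\kappa(u)).
\]
Then $\|U\|\le C$ and $\|U-\wt M\diag(\Delta)\|\le Ch$. The matrix with columns $s(e^j)-s(e)$ also has norm at most $C$.
\end{lemma}

\begin{proof}
Let $w^j$ be the $j$-th column of $U$. With $g$ formed from $e$, we have $s(e^j)=g(u+w^j)+\wt\Delta_j1_{\{j\}}$, where $\wt\Delta_j$ is $\Delta_j$ evaluated at $u_j+w^j_j$ in place of $u_j$. As $\wt\Delta_j$ is bounded and $Ps=0$, \eqref{strong} gives $|w^j|\le C\sqrt h$. Hence $|w^j_j|\le Ch$ and $|\wt\Delta_j-\Delta_j|\le Ch$. By Taylor's formula, the matrix with columns $s(e^j)-s(e)$ equals
\[
-\diag(D)U+R+\diag(\wt\Delta),\qquad |R_{ij}|\le CU_{ij}^2 .
\]
Applying $P$ gives $U=\wt M(R+\diag(\wt\Delta))$. The absolute column sums of $R$ are at most $Ch$. Since $U=PU$, each row of $U$ has norm at most $\sqrt h\|U\|$, so the absolute row sums of $R$ are at most $Ch\|U\|^2$. Schur's test gives $\|R\|\le Ch\|U\|$. Thus $\|U\|\le C+Ch\|U\|$. As $h$ is small, $\|U\|\le C$ and $\|R\|\le Ch$, and all three claims follow.
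\end{proof}

For $\theta\in[0,1]$ let $\E_\theta$ denote second-stage expectation with $p$ replaced by $\theta p$. The true law corresponds to $\theta=1$. For $f:\Omega\to\R$ and $q\ge2$ put
\[
\|f\|_q=\sup_\theta(\E_\theta|f|^q)^{1/q},\qquad
\nabla f(e)=\max_{e'\in\Omega}\Big(\sum_j(f(e^j)-f(e))^2\Big)^{1/2},\qquad \nu_q=\sqrt q+|\eps|.
\]

\begin{lemma}\label{mom}
\begin{enumerate}
\item[(a)] If $f$ is odd on $\prod_i\{\pm y_i\}$, then $\|f\|_q\le C\nu_q\|\nabla f\|_q$.
\item[(b)] Let $b\in\R^n$ be a unit vector, and let $f_\ga$ be $\ip b{u_\ga}$ or $\ip b{s_\ga}$. Then $\|f_\ga-f_{\ga'}\|_q\le C\sqrt k\,\nu_q|\ga-\ga'|$. If $q\ge\ell$, then also $\|\sup_\ga|f_\ga|\|_q\le C\nu_q$.
\item[(c)] $\|\sup_\ga|u_\ga|_\infty\|_\ell\le C\sqrt\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E_0f=0$ and
\[
\frac{d}{d\theta}\E_\theta f=\sum_{j\in I}p_j\,\E_\theta\big[f|_{e_j=o_j}-\tfrac12f|_{e_j=y_j}-\tfrac12f|_{e_j=-y_j}\big].
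\]
By the Cauchy--Schwarz inequality this is at most $2|p|\,\E_\theta\nabla f$ in absolute value. This bounds the mean, and (T2) bounds the deviation from it.

(b) Part (a) and Lemma \ref{infl} give $\|f_\ga\|_q\le C\nu_q$. Put $z=\psi_\ga(e)-\psi_{\ga'}(e)$. Part (a) also gives $\|\ip bz\|_q\le C\nu_q|\ga-\ga'|$. Summing over an orthonormal basis of $V$, we get
\[
\||u_\ga|\|_q\le C\sqrt k\,\nu_q,\qquad \||Pz|\|_q\le C\sqrt k\,\nu_q|\ga-\ga'|.
\]
Now $g(0)=\psi_\ga(e)$ and $g'$ is Lipschitz in $\ga$. So the values of $g(v)$ at $\ga$ and at $\ga'$ differ by $z$ plus a vector of norm at most $C|\ga-\ga'||v|$. With \eqref{strong}, this shows that both $|u_\ga-u_{\ga'}|$ and $|s_\ga-s_{\ga'}-z|$ are at most $C|Pz|+C|\ga-\ga'||u_{\ga'}|$. The first claim follows. For the second, cover $\Gamma$ by $Ck$ intervals of length $1/k$ and apply (T4) on each. Taking the maximum over the intervals costs a factor $(Ck)^{1/q}\le C$.

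(c) If $Z$ takes values in $V$, then $Z_i=\ip{P1_{\{i\}}}Z$ and $|P1_{\{i\}}|^2=h_i$. Since $\sum_ih_i^{\ell/2}\le(k/h)h^{\ell/2}$,
\begin{equation}\label{sup}
\||Z|_\infty\|_\ell\le3\sqrt h\,\sup_{|b|=1}\|\ip bZ\|_\ell .
\end{equation}
The same holds with $\sup_\ga$ inside both norms. Now use (b).
\end{proof}

\subsection{Approximation of distant fits}

Let $\delta\in(0,1)$ be another small constant, and let $C_\delta$ denote constants that also depend on it. We take $c_0$ small in terms of $\delta$. Throughout, $t\ge t_0:=\eta^2/(4h)$.

The next lemma adapts an idea of Karger \cite{Karger}, who counted the small cuts of a graph by showing that a random procedure produces each of them with non-negligible probability. Sampling arguments for truncated quadratic losses also appear in work on sparsification \cite{JLLS}.

\begin{lemma}\label{cover}
There is a random family $\mathcal E$ of subspaces of $V$, independent of the data, with the following properties. It has at most $\exp(C_\delta h\ell t)$ members, each of dimension at most $C_\delta ht$. For each fixed $v\in V$ with $N(v)\le2t$, with probability at least $\frac12\exp(-400h\ell t)$ one can write $v=z+w$, where $z$ lies in a member of $\mathcal E$ and
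\[
|w|^2\le32t,\qquad |w|_\infty\le\delta,\qquad N(z)\le68t.
\]
\end{lemma}

\begin{proof}
Put each index in a set $B$ independently with probability $p_0=100h\ell\le1/2$, and let $\Pi=P[1_B]/p_0$. Let $E_B$ be the span of the eigenvectors of $\Pi$ in $V$ with eigenvalue below $1/4$, if this span has dimension at most $4ht$. Otherwise let $E_B=\{0\}$. The family $\mathcal E$ consists of the spaces
\[
E_B+\mathrm{span}\{P1_{\{i\}}:i\in J\},\qquad\text{where }\sum_{i\in J}h_i^{-1}\le32t/\delta^2 .
\]
Each such $J$ has at most $32ht/\delta^2$ elements. The number of such sets is at most
\[
\exp(32h\ell t/\delta^2)\prod_i\big(1+\exp(-h\ell/h_i)\big).
\]
The product is at most $3$, because $\exp(-h\ell/h_i)\le(h_i/h)\exp(-\ell)$.

Fix $v$ and let $S=\{i:|v_i|>1\}$, which has at most $2t$ elements. The event $B\cap S=\emptyset$ has probability at least $\exp(-4p_0t)$. Condition on it. Then $\Pi$ has mean $P-P[1_S]$. By (T1) with $K=1/p_0$, it is within $1/4$ of this mean with probability at least $3/4$. By Markov's inequality, $\ip v{\Pi v}\le8t$ with probability at least $3/4$. Suppose that both events occur.

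As $P[1_S]$ has trace at most $2ht$, at most $4ht$ of its eigenvalues exceed $1/2$. So at most $4ht$ eigenvalues of $\Pi$ are below $1/4$. Therefore the component $w$ of $v$ orthogonal to $E_B$ satisfies $|w|^2\le4\ip v{\Pi v}\le32t$. As long as some $|w_i|>\delta$, replace $w$ by $w-(w_i/h_i)P1_{\{i\}}$. Each step lowers $|w|^2$ by more than $\delta^2/h_i$. So the process stops, and the indices used form an admissible set $J$. Finally, $z=v-w$ has $N(z)\le2N(v)+2N(w)\le68t$.
\end{proof}

Let $\chi=\tanh$, so that $c\min(x^2,1)\le\chi(x)^2\le\min(x^2,1)$. Put
\[
G_\ga(y,x)=\rho_\ga(y-x)-\rho_\ga(y)+\psi_\ga(y)\chi(x).
\]
Both $G_\ga$ and $\partial_xG_\ga$ are bounded and vanish at $x=0$, where $\partial_x^2G_\ga=\psi_\ga'(y)$. Moreover $G_\ga$ and $\partial_x^2G_\ga$ are bounded and Lipschitz in $(\ga,y,x)$. It follows that $|G_\ga(y,x)|\le C\chi(x)^2$, and that $G_\ga(y,x)$ is Lipschitz in $(\ga,y)$ with constant $C\chi(x)^2$. For real $z,w$ with $|w|\le\delta$, Taylor's formula gives
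\begin{equation}\label{taylor}
\begin{split}
G_\ga(y,z+w)&=G_\ga(y,z)+\psi_\ga'(y)\big(\chi(z)w+\tfrac12w^2\big)+O\big(\delta(\chi(z)^2+w^2)\big),\\
\chi(z+w)&=\chi(z)+w+O\big(\delta(\chi(z)^2+w^2)\big).
\end{split}
\end{equation}
Below, $\osc$ denotes the supremum minus the infimum, and $\E$ is the unconditional expectation.

\begin{lemma}\label{net}
Let $E\subset V$ have dimension $d\le C_\delta ht$. Let $\ga\in\Gamma$, $0<\omega\le1$ and $0<R<\infty$. The set $\mathcal Z=\{z\in E:N(z)\le68t,\ |z|\le R\}$ can be split into at most $\omega^{-d}\exp(C_\delta h\ell t)$ classes, on each of which
\[
\sum_i(\osc\chi(z_i))^2\le C\omega^2,\qquad \sum_i\E\osc G_\ga(e_i,z_i)\le C\omega .
\]
\end{lemma}

\begin{proof}
We may assume $d\ge1$. Choose $z^1,\dots,z^d\in\mathcal Z$ spanning a parallelepiped of maximal volume (an Auerbach basis). By Cramer's rule, each $z\in\mathcal Z$ equals $\sum_jc_jz^j$ with $|c_j|\le1$. Let $J=\{i:\max_j|z_i^j|>1\}$ and $b_i=\sum_j|z_i^j|$. Then $J$ has at most $68dt$ elements, and $\sum_{i\notin J}b_i^2\le68d^2t$.

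Put $\vartheta=\omega/(d^2t)$ and $\wt\rho(x)=\mathrm{sign}(x)\rho_\ga(x)$. For $i\in J$, cut $\R$ into at most $C/\vartheta$ half-open intervals on which the bounded, continuous, increasing function $\chi(x)+\E\wt\rho(x-e_i)$ varies by at most $\vartheta$. Classify $z$ by the intervals containing $z_i$, $i\in J$, and by the integers $\lfloor c_j/\vartheta\rfloor$.

For $i\in J$, both $\osc\chi(z_i)$ and $\E\osc G_\ga(e_i,z_i)$ are then at most $C\vartheta$, because the increments of $\wt\rho$ dominate those of $\rho_\ga$. For $i\notin J$ we have $|z_i|\le b_i$ and $\osc z_i\le\vartheta b_i$, so the two quantities are at most $\vartheta b_i$ and $C\vartheta b_i^2$. Summation gives the two bounds.

The classes are cut out by at most $Cdt/\vartheta$ hyperplanes in $E$. Since $d\le t$, there are at most $(Cdt/\vartheta)^d\le(Ct^5/\omega)^d$ of them. If $\log t\le\ell$, then $d\log t\le C_\delta h\ell t$. Otherwise $d\log t\le k\log t\le kt\ell\exp(-\ell)\le h\ell t$.
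\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{global}

Let $\Gamma_\delta$ be a grid of mesh $\delta$ in $\Gamma$, and let $\xi_\ga=\psi_\ga'(e)-\E\psi_\ga'(e)$. Let $\mathcal A'$ be the event that $\mathcal A$ occurs, that $\sup_\ga|u_\ga|_\infty\le C\sqrt\zeta\le\eta/4$, and that $\|P[\xi_\ga]\|\le\delta$ for all $\ga\in\Gamma_\delta$. By Lemma \ref{mom}(c), Markov's inequality and (T1), its probability is at least $1-C\exp(-\ell)$.

\emph{Step 1: nearby fits.} On $\mathcal A'$ we have $s_\ga=\psi_\ga(e-u_\ga)$, so $u_\ga$ is a stationary point of $Q_\ga$ on $V$. The Hessian of $Q_\ga$ is at least $\lambda$ on $\{v\in V:|v|_\infty\le\eta\}$. If $N(v)<t_0$, then $|v|_\infty<\eta/2$ by \eqref{basic}, and \eqref{growth} follows. For general $v\in V$,
\begin{equation}\label{split}
\begin{split}
Q_\ga(u_\ga+v)-Q_\ga(u_\ga)&=\sum_iG_\ga(e_i-u_{\ga,i},v_i)-\ip{s_\ga}{\chi(v)}\\
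&\ge\sum_iG_\ga(e_i,v_i)-\ip{s_\ga}{\chi(v)}-C\sqrt\zeta\,N(v).
\end{split}
\end{equation}
Now fix $t\ge t_0$. By taking $c_0$ small, we may assume that $\ell$, $|\eps|^2$ and $C_\delta h\ell t$ are below any prescribed multiple of $\delta^2t$.

\emph{Step 2: a fixed subspace.} Call a subspace $E$ \emph{good} if every $z\in E$ with $N(z)\le68t$ satisfies
\begin{align}
|\ip{s_\ga}{\chi(z)}|&\le C_1\delta t&&(\ga\in\Gamma),\label{g1}\\
\sum_i\big[G_\ga(e_i,z_i)-\E G_\ga(e_i,z_i)\big]&\ge-C_1\delta t&&(\ga\in\Gamma_\delta),\label{g2}\\
|P(\xi_\ga\circ\chi(z))|&\le C_1\delta\sqrt t&&(\ga\in\Gamma_\delta).\label{g3}
\end{align}
We claim that, for a constant $C_1$ independent of $\delta$ and every fixed $E$ of dimension $d\le C_\delta ht$,
\begin{equation}\label{good}
\Pr(\mathcal A,\ E\text{ is not good})\le C_\delta\exp(-c\delta^2t).
\end{equation}
It suffices to treat the set $\mathcal Z$ of Lemma \ref{net} and let $R\to\infty$.

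For \eqref{g1}, take representatives of the classes with $\omega=2^{-j}$, $j\ge0$, and write $\chi(z)$ as the corresponding telescoping sum. The initial term has norm at most $C\sqrt t$, and the $j$-th link has norm at most $C2^{-j}$. At level $j$ there are at most $\exp(C_\delta h\ell t+2dj)$ possible vectors $b$. Apply Lemma \ref{mom}(b) with $q=(j+1)\delta^2t$. Given a first-stage outcome in $\mathcal A$, each such $b$ satisfies $\sup_\ga|\ip{s_\ga}b|\le C\sqrt q\,|b|$ except with probability $\exp(-q)$. Summing the bounds and the failure probabilities over $j$ proves the claim for \eqref{g1}.

For \eqref{g2}, fix $\ga$ and a class with $\omega=1$. Let $G_i^-$ be the infimum of $G_\ga(e_i,z_i)$ over the class. These variables are independent, and $|G_i^-|\le C\sup\chi(z_i)^2$. The squares of these bounds sum to at most $Ct$. By Hoeffding's inequality, $\sum_i(G_i^--\E G_i^-)\ge-\delta t$ except with probability $\exp(-c\delta^2t)$. Also $\sum_i\E G_i^-\ge\sum_i\E G_\ga(e_i,z_i)-C$ for every $z$ in the class.

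For \eqref{g3}, let $z$ represent such a class. The map $\xi\mapsto|P(\xi\circ\chi(z))|$ is convex and $1$-Lipschitz. At $\xi_\ga$ its second moment is at most $C\sum_ih_i\chi(z_i)^2\le Cht$. By (T3) it is at most $2\delta\sqrt t$ except with probability $\exp(-c\delta^2t)$. It changes by at most $C$ within the class. A union bound over the classes and over $\Gamma_\delta$ completes the proof of \eqref{good}.

\emph{Step 3: all distant fits.} Suppose that $\mathcal A'$ occurs, that $t\le N(v)\le2t$, and that $v=z+w$ as in Lemma \ref{cover}, with $z$ in a good subspace. We have $\ip{s_\ga}w=0$ and $|s_\ga|_\infty\le C$. So \eqref{taylor} and \eqref{g1} give $|\ip{s_\ga}{\chi(v)}|\le C\delta t$. For $\ga\in\Gamma_\delta$, \eqref{taylor}, \eqref{g2} and \eqref{g3} give
\[
\sum_i\big[G_\ga(e_i,v_i)-\E G_\ga(e_i,v_i)\big]\ge\ip{P(\xi_\ga\circ\chi(z))}w+\tfrac12\ip w{P[\xi_\ga]w}-C\delta t\ge-C\delta t.
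\]
By (C2) and the symmetry of $F_i$,
\[
\sum_i\E G_\ga(e_i,v_i)\ge\lambda N(v)-C\sum_i\eps_i\min(v_i^2,1)\ge\lambda N(v)-C|\eps|\sqrt t\ge\lambda N(v)-C\delta t .
\]
Passing from $\Gamma_\delta$ to $\Gamma$ changes $\sum_iG_\ga(e_i,v_i)$ by at most $C\delta t$. Hence \eqref{split} is at least $(\lambda-C\delta-C\sqrt\zeta)N(v)$, with $C$ independent of $\delta$. We now fix $\delta$, and then $c_0$, so that this gives \eqref{growth}.

Let $\mathcal B_t$ be the event that $\mathcal A'$ occurs but \eqref{growth} fails for some $\ga$ and some $v$ with $t\le N(v)\le2t$. For an outcome in $\mathcal B_t$, apply Lemma \ref{cover} to such a $v$. With probability at least $\frac12\exp(-400h\ell t)$ over $\mathcal E$, some member of $\mathcal E$ is not good. By Fubini's theorem and \eqref{good},
\[
\Pr(\mathcal B_t)\le C_\delta\exp(C_\delta h\ell t-c\delta^2t)\le C\exp(-ct).
\]
The sum over $t=2^jt_0$, $j\ge0$, is at most $C\exp(-c/h)\le C\exp(-\ell)\le Ch/k$. This proves (a).

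\emph{Step 4: replaced responses.} Let $\wt Q_\ga$ be the new objective. By \eqref{growth} and \eqref{basic},
\[
\wt Q_\ga(u_\ga+v)-\wt Q_\ga(u_\ga)\ge\tfrac12\lambda N(v)-Cm\min(|v|_\infty,1)\ge\tfrac12\lambda N(v)-Cm\sqrt{hN(v)} .
\]
This is positive unless $N(v)\le Cm^2h$. In that case $|v|_\infty\le Cmh\le\eta/2$ and $|v|^2=N(v)$. On the compact convex set $\{u_\ga+v:v\in V,\ |v|_\infty\le\eta/2\}$ the Hessian of $\wt Q_\ga$ is at least $\lambda-Cmh>0$. This proves (b). \qed

\section{Wald-type tests based on the global minimizer}\label{sec3}

From now on the design, $k$ and the error laws may depend on $n$, while the loss family and $\lambda$ are fixed. Put $M_\ga=P[\lambda_\ga]^{-1}$. The next theorem is uniform in $\ga$, so it allows the scale and the tuning parameter to be estimated.

\begin{theorem}\label{lin}
Assume (C1), (C2), $h\log2k\to0$ and $|\eps|=O(1)$. For any non-random unit vectors $a\in V$,
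\[
\sup_{\ga\in\Gamma}\big|\ip a{u_\ga}-\ip{M_\ga a}{\psi_\ga(e)}\big|\to0\quad\text{in probability}.
\]
The same holds for $\wt u_\ga$ if $m\sqrt h\to0$.
\end{theorem}

\begin{proof}
The last statement follows from the first and Theorem \ref{main}(b). For the first, we work on $\mathcal A$ with the root and the norms of Section \ref{local}. Call the difference $T_\ga$. It is odd on $\prod_i\{\pm y_i\}$.

Put $b=M_\ga a$. By Lemma \ref{infl}, the vector of increments $T_\ga(e^j)-T_\ga(e)$ is within $Ch$ of
\[
\Delta\circ\wt Ma-(\psi_\ga(e')-\psi_\ga(e))\circ b .
\]
We have $\wt Ma-b=\wt MP[\lambda_\ga-D]b$. Let $O=\{i:e_i\ne\pm y_i\}$. By \eqref{slope} and the definition of $\mathcal A$,
\[
\nabla T_\ga\le C\big(\sqrt{h\ell}+|u_\ga|_\infty+|1_O\circ b|\big).
\]
Moreover $\E_\theta|1_O\circ b|^2\le C\|P[p]\|\le C\sqrt\zeta$. Lemma \ref{mom} now gives $\sup_\ga\|T_\ga\|_2\to0$.

It remains to prove equicontinuity. By Lemma \ref{infl}, the matrices $U$ at $\ga$ and $\ga'$ differ in norm by at most $C(h+|\ga-\ga'|+|u_\ga-u_{\ga'}|_\infty)$. Let $x=\||u_\ga-u_{\ga'}|_\infty\|_\ell$, which is finite. Lemma \ref{mom}(a) and \eqref{sup} give $x\le C\sqrt\zeta\,(h+|\ga-\ga'|+x)$. Hence $x\le h+|\ga-\ga'|$ for large $n$. Another application of Lemma \ref{mom}(a) yields
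\begin{equation}\label{incr}
\|T_\ga-T_{\ga'}\|_q\le C\nu_q(h+|\ga-\ga'|),\qquad 2\le q\le\ell .
\end{equation}
Take nested dyadic grids in $\Gamma$ with meshes of order $h/k$, $h$ and $\omega$, where $\omega>0$ is fixed. A maximum of $O(k/h)$ variables costs only a constant factor in $\|\cdot\|_\ell$. By Lemma \ref{mom}(b), (T4) and \eqref{incr}, the largest change of $T_\ga$ on moving to the finest grid, and from there to the middle grid, therefore has $\|\cdot\|_\ell$ norm at most $C\nu_\ell h\to0$. At a dyadic scale $2^{-j}$ between $h$ and $\omega$, the largest increment has $\|\cdot\|_2$ norm $O(2^{-j/2})$ by \eqref{incr}. These terms sum to $O(\sqrt\omega)$. On the coarsest grid $T_\ga\to0$. Letting $\omega\to0$ completes the proof.
\end{proof}

Consider $H_0:L\beta=l_0$, where $L$ is an $r\times k$ matrix of rank $r$ and $r$ is fixed. Put
\[
S_L=L(X^TX)^{-1}L^T,\qquad A=X(X^TX)^{-1}L^TS_L^{-1/2}.
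\]
The columns of $A$ are orthonormal vectors of $V$, its rows $a_i^T$ satisfy $|a_i|^2\le h$, and $S_L^{-1/2}L(b-\beta)=A^TX(b-\beta)$.

\begin{definition}
Let $\wh\beta$ be the global minimizer at a possibly data-dependent $\wh\ga\in\Gamma$, with residuals $\wh e$. Put $\wh\Psi=X^T\diag(\psi_{\wh\ga}'(\wh e))X$ and $\wh\Omega=X^T\diag(\psi_{\wh\ga}(\wh e)^2)X$. The sandwich Wald-type statistic is
\[
W_n^*=(L\wh\beta-l_0)^T\big[L\wh\Psi^{-1}\wh\Omega\wh\Psi^{-1}L^T\big]^{-1}(L\wh\beta-l_0).
\]
\end{definition}

\begin{theorem}\label{sand}
Assume (C1), (C2), $h\log2k\to0$, $|\eps|\to0$ and $m=0$. Suppose that $\wh\ga-\ga_n\to0$ in probability for some non-random $\ga_n\in\Gamma$, and that $\int\psi_{\ga_n}^2dF_i$ is bounded away from zero uniformly in $i$ and $n$. Then, under $H_0$, $W_n^*$ converges in law to $\chi_r^2$.
\end{theorem}

\begin{proof}
By Theorem \ref{lin} and (T4), $A^Tu_{\wh\ga}=A^TM_{\ga_n}\psi_{\ga_n}(e)+o_P(1)$. The leading term is a sum of independent vectors of norm $O(\sqrt h)$. Its mean is $O(|\eps|)$. The eigenvalues of its covariance $\Sigma_n$ are bounded away from $0$ and $\infty$, since by \eqref{basic} contamination changes $\Sigma_n$ by $O(\sqrt h|\eps|)$. So Lindeberg's theorem applies.

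By Theorem \ref{main}, $|\wh e-e|_\infty\to0$ in probability. With (T1) and \eqref{basic}, this gives $\|P[\psi_{\wh\ga}'(\wh e)-\lambda_{\ga_n}]\|\to0$ in probability. The matrix in square brackets, multiplied on both sides by $S_L^{-1/2}$, therefore equals
\[
A^TM_{\ga_n}\diag(\psi_{\ga_n}(e)^2)M_{\ga_n}A+o_P(1).
\]
The first term has mean $\Sigma_n+o(1)$, and its entries have variance $O(h)$.
\end{proof}

\section{Application: level and power of the MDPDE-based tests in normal regression}\label{sec4}

In this section $F_i=N(0,\phi)$, the loss is \eqref{loss}, and $\tau$ ranges over a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$. Conditions (C1) and (C2) then hold for every compact $\Gamma\subset(0,\infty)$; see Section \ref{sec5}. The pair $(\wh\beta_\tau,\wh\phi_\tau)$ is any global minimizer of \eqref{dpd} over $\R^k\times(0,\infty)$. By equivariance we take $\phi=1$ in the proofs.

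\begin{lemma}\label{scale}
If $(k+\sum_i\eps_i+m)/n\to0$, then, with probability tending to one, the infimum of \eqref{dpd} over $b$ attains its minimum in the variance for every $\tau$. The minimizing variances converge in probability to $\phi$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
The function $\exp(-\ga x^2/2)$ is a mixture of indicators of symmetric intervals. So (T5) gives
\[
\sup_b\frac1n\sum_i\exp\big(-\ga(Y_i-x_i^Tb)^2/2\big)=(1+\ga)^{-1/2}+o_P(1)
\]
uniformly in $\ga>0$. At variance $x$, the infimum of \eqref{dpd} over $b$ is therefore
\[
x^{-\tau/2}\big[(1+\tau)^{-1/2}-(1+\tau^{-1})(1+\tau/x)^{-1/2}+o_P(1)\big],
\]
and it is continuous in $x$. Without the error term, this is an increasing affine function of the density power divergence between $N(0,1)$ and $N(0,x)$. Its unique minimum is at $x=1$ and is negative. With probability tending to one, the bracket is positive for all small $x$. The whole expression tends to zero as $x\to\infty$. All of this is uniform in $\tau$, and the claim follows.
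\end{proof}

Suppose that the left side of \eqref{cond} tends to zero. Then the lemma applies, because $k/n\le h$, $m/n\le hm$ and $\sum_i\eps_i/n\le\sqrt h|\eps|$. With probability tending to one, $\tau/\wh\phi_\tau$ lies in $\Gamma=[\tau_1/2\phi,2\tau_2/\phi]$. By Theorem \ref{main}, the MDPDE then exists and $\sup_\tau\max_i|x_i^T(\wh\beta_\tau-\beta)|\to0$ in probability.

The statistic of \cite{BGMP}, with $X^TX/n$ in place of its limit, is
\[
W_n(\tau)=\frac{(L\wh\beta_\tau-l_0)^TS_L^{-1}(L\wh\beta_\tau-l_0)}{\upsilon_\tau\wh\phi_\tau},\qquad \upsilon_\tau=\frac{(1+\tau)^3}{(1+2\tau)^{3/2}} .
\]
Put $d_n=\phi^{-1/2}S_L^{-1/2}(L\beta-l_0)$ and
\[
\mu_n(\tau)=\upsilon_\tau^{-1/2}d_n+(1+2\tau)^{3/4}\sum_i\eps_ia_i\int\psi_\tau(y/\sqrt\phi)\,dH_i(y).
\]
Let $Z$ be a continuous centred Gaussian process in $\R^r$ whose coordinates are independent, each with covariance
\begin{equation}\label{cov}
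\frac{(1+2\tau)^{3/4}(1+2\tau')^{3/4}}{(1+\tau+\tau')^{3/2}} .
\end{equation}

\begin{theorem}\label{wald}
In the normal model, suppose that $r$ is fixed, $h\log2k\to0$, $|\eps|=O(1)$, $m\sqrt h\to0$ and $d_n=O(1)$. Then
\[
\sup_{\tau_1\le\tau\le\tau_2}\big|W_n(\tau)-|Z_n(\tau)+\mu_n(\tau)|^2\big|\to0\quad\text{in probability},
\]
where $Z_n$ converges in law to $Z$ in the uniform norm. In particular, for fixed $\tau$ and the upper $\alpha$ quantile $\chi^2_{r,\alpha}$,
\[
\Pr\big(W_n(\tau)>\chi^2_{r,\alpha}\big)-\Pr\big(\chi_r^2(|\mu_n(\tau)|^2)>\chi^2_{r,\alpha}\big)\to0 .
\]
\end{theorem}

\begin{proof}
Under $N(0,1)$, $\psi_\ga'$ has mean $(1+\ga)^{-3/2}$ and $\psi_\ga\psi_{\ga'}$ has mean $(1+\ga+\ga')^{-3/2}$. For $\ga\in\Gamma$ put
\[
Z_n(\ga)=(1+2\ga)^{3/4}\sum_ia_i\big(\psi_\ga(e_i)-\E\psi_\ga(e_i)\big).
\]
Since $\sum_i\eps_i|a_i|^2\le r\sqrt h|\eps|\to0$, its covariance tends to that of $Z$. Lindeberg's theorem gives the finite-dimensional limits. Tightness follows from $\E|Z_n(\ga)-Z_n(\ga')|^2\le Cr|\ga-\ga'|^2$. By Theorem \ref{lin}, uniformly in $\ga$,
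\[
\upsilon_\ga^{-1/2}(d_n+A^T\wt u_\ga)=Z_n(\ga)+\mu_n(\ga)+o_P(1).
\]
The functions $\mu_n$ are uniformly bounded and uniformly Lipschitz. Now take $\ga=\tau/\wh\phi_\tau$ and use Lemma \ref{scale}.
\end{proof}

Suppose that all $\eps_i$ equal a constant times $n^{-1/2}$ and that the $H_i$ are point masses. Then $|\mu_n(\tau)|^2$ is the non-centrality parameter that \cite[Section 3.2]{BGMP} computes from the influence function. In normal regression, that description of level and power thus holds for the global MDPDE on every design with $h\log2k\to0$.

\section{Examples and illustrations}\label{sec5}

\subsection{Error laws and designs}

Condition (C2) allows unequal variances and a fixed proportion of symmetric outliers. Let $F_i=(1-\alpha_i)N(0,\phi_i)+\alpha_iF_i^*$, with $F_i^*$ any symmetric law. Put $w(x)=\exp(-\ga x^2/2)=\E\cos(x\xi)$, where $\xi\sim N(0,\ga)$. This representation gives $\int[w(y-x)-w(y)]\,dF_i^*(y)\le1-w(x)$. Under $N(0,\phi_i)$, the mean of $w(y)-w(y-x)$ is
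\[
(1+\ga\phi_i)^{-1/2}\big(1-w(x)^{1/(1+\ga\phi_i)}\big)\ge(1+\ga\phi_i)^{-3/2}(1-w(x)).
\]
So (C2) holds for the loss \eqref{loss} if $(1-\alpha_i)(1+\ga\phi_i)^{-3/2}-\alpha_i$ has a positive lower bound. For $\ga\phi_i\le1/2$ this permits $\alpha_i=1/3$.

Call a design balanced if $h=O(k/n)$. For such designs, \eqref{cond} permits $k\log2k$ up to a small multiple of $n$, arbitrary contamination with probability up to a small multiple of $k^{-1/2}$, and a small multiple of $n/k$ overwritten responses. In a one-way layout, the condition $h\log2k\to0$ says that the smallest group is much larger than $\log2k$. The divergent design $x_i=(1,i)^T$ of \cite{BGMP} violates the boundedness assumption made there, but it has $h\le4/n$ and is covered. The convergent design $x_i=(1,i^{-1},i^{-2})^T$ of that paper has $h\ge6/\pi^2$ and is not covered.

\subsection{Sharpness of the three terms}

\begin{theorem}\label{sharp}
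Assume (C1) and let $F_i=N(0,1)$. There is a constant $C$ with the following property. For any numbers $R_j$, and in each of the cases
\begin{enumerate}
\item[(i)] $\eps=0$, $m=0$, $h\log2k\le C$;
\item[(ii)] $k=1$, $m=0$, $h|\eps|^2\le C$;
\item[(iii)] $k=1$, $\eps=0$, $hm\le C$,
\end{enumerate}
there is a sequence of designs and contaminations, indexed by $j$ and with $h\to0$, such that with probability tending to one, for all $\ga\in\Gamma$, every global minimizer $\wh\beta$ has $\max_i|x_i^T(\wh\beta-\beta)|\ge R_j$.

The same holds for the MDPDE with fixed $\tau$. In case (i), for any version of the MDPDE, the designs and true null hypotheses with $r=1$ can be chosen so that $\Pr(W_n(\tau)>\chi^2_{1,\alpha})\to1$.
\end{theorem}

\begin{proof}
Take $\beta=0$. Let a \emph{block} have one coefficient $b$, $j$ rows with covariate $\Lambda$, and $Kj$ rows with covariate $1$. Its leverages are at most $1/j$, however large $\Lambda$ is. Call the block \emph{shifted} if the last $Kj$ responses all lie in $[2,2+\omega]$. The objective of a shifted block is at most $Cj+CKj\omega^2$ at $b=2$. For $|b|\le1$ it is at least $Kj\rho_\ga(1)\ge cKj$. Fix $\omega$ small and the integer $K$ large. Every minimizer then has $|b|>1$, so some fitted value is wrong by more than $\Lambda$.

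(i) A block is shifted with probability at least $\exp(-C_2j)$, for a constant $C_2$. Take $k=\lceil\exp(2C_2j)\rceil$ blocks with separate coefficients. With probability tending to one, at least one of them is shifted.

(iii) Take one block and $j^2$ further rows with covariate $0$. Overwrite $m=Kj$ responses so that the block is shifted.

(ii) Take $j$ uncontaminated rows with covariate $\Lambda$, and $j^2$ rows with covariate $1$. In the latter let $\eps_i=K/\sqrt j$, so that $h|\eps|^2\le K^2$. Let $H_i$ be the point mass at a small $y_0>0$ with $\inf_\ga\psi_\ga(y_0)>0$. Let $q_\ga(b)$ be the objective of these $j^2$ rows. By (T4), $q_\ga'(0)$ is within $O_P(j)$ of its mean, uniformly in $\ga$. So $q_\ga'(0)\le-cKj^{3/2}$ for all $\ga$, with probability tending to one. Since $|q_\ga''|\le Cj^2$, there is $b_0$ of order $K/\sqrt j$ with $q_\ga'\le-cKj^{3/2}/2$ on $[-2b_0,2b_0]$. Moving from any $|b|\le b_0$ to $2b_0$ gains at least $cK^2j$ on these rows and loses at most $Cj$ on the others. For large $K$, every minimizer therefore has $|b|>b_0$.

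In each case we now take $\Lambda$ large enough. All three constructions have $(k+\sum_i\eps_i+m)/n\to0$, and for each $\ga$ the minimum over the coefficients is attained. So Lemma \ref{scale} transfers the conclusion to the MDPDE.

Finally, in case (i) let $\Lambda\ge k$ and $u=X\wh\beta_\tau$. For a unit vector $a\in V$, the statistic for the hypothesis $a^TX\beta=0$ is $\ip au^2/(\upsilon_\tau\wh\phi_\tau)$. If $a$ is uniform on the unit sphere of $V$ and independent of the data, then $\Pr(|\ip au|\le x\mid u)\le Cx\sqrt k/|u|$. As $|u|\ge k$ with probability tending to one, the acceptance probability averaged over $a$ tends to zero. Hence it tends to zero along some non-random choice of $a$.
\end{proof}

\section{Concluding remarks and the choice of $\tau$}\label{sec6}

It is suggested in \cite{BGMP} that the test may be run at the $\tau$ that minimizes an estimated mean squared error, in the manner of \cite{WJ}, and a closer study is left open. The uniformity in Theorem \ref{wald} covers any such rule on $[\tau_1,\tau_2]$, whether or not the selected value converges. The bound below is of the type introduced by Davies \cite{Davies87}.

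\begin{theorem}\label{tune}
Under the assumptions of Theorem \ref{wald}, suppose that $H_0$ holds and $|\eps|\to0$. Let $\wh\tau$ be any statistic with values in $[\tau_1,\tau_2]$. If $\wh\tau$ converges in probability to a constant, then $W_n(\wh\tau)$ converges in law to $\chi^2_r$. In all cases, for $x>0$,
\[
\limsup_{n\to\infty}\Pr(W_n(\wh\tau)>x)\le\Pr(\chi_r^2>x)+\frac{\sqrt3}{4\sqrt\pi}\,f_r(\sqrt x)\,\log\frac{1+2\tau_2}{1+2\tau_1},
\]
where $f_r$ is the density of the square root of a $\chi_r^2$ variable.
\end{theorem}

\begin{proof}
Here $\mu_n\to0$ uniformly. Theorem \ref{wald} gives the first claim, and it bounds the left side by $\Pr(\sup_\tau|Z(\tau)|^2\ge x)$. In the time $t=\log(1+2\tau)$, the covariance \eqref{cov} equals $\cosh((t-t')/2)^{-3/2}$. So $Z$ is smooth and stationary, and at each time its derivative is $N(0,\frac38I_r)$ and independent of its value. Given that value, the derivative of $|Z|$ is $N(0,3/8)$. By Rice's formula, $|Z|$ has on average $f_r(\sqrt x)\sqrt{3/(16\pi)}$ upcrossings of $\sqrt x$ per unit time. The level is reached only if $|Z|$ starts above it or crosses it.
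\end{proof}

For $r=1$ and $\tau_2\le1$, no rule can raise the limiting size of the nominal $5\%$ test above $0.082$. Replacing the critical value $3.84$ by $4.76$ restores level $5\%$ for every rule. If all rules are allowed and $\tau_1<\tau_2$, some correction is necessary. Indeed, $(Z(\tau_1),Z(\tau_2))$ is non-degenerate, so choosing the endpoint with the larger statistic exceeds the nominal level.

The proof of Theorem \ref{main} also bears on computation. On the event considered there, $Q_\ga$ is strongly convex on $\{v\in V:|v|_\infty\le\eta\}$. Given any preliminary fit whose fitted values are all within $\eta/4$ of the truth, the global minimizer solves a convex program over the box of radius $\eta/2$ around that fit.

The results have some limits. Condition \eqref{cond} is sharp in the worst case over designs, so a particular design may tolerate more, and we have not determined the best constant $c_0$. The symmetry of the uncontaminated laws is used to centre the root in Lemma \ref{mom}. The argument therefore does not cover asymmetric models such as Poisson regression.

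\appendix
\section{Assumptions}\label{appA}

Here $\Gamma$ is a compact interval and $\psi_\ga=\rho_\ga'$.
\begin{enumerate}
\item[(C1)] Each $\rho_\ga$ is even, twice differentiable and non-decreasing on $[0,\infty)$, with $\rho_\ga(0)=0$ and $\psi_\ga'(0)>0$. The functions $\rho_\ga(x)$, $\psi_\ga(x)$ and $\psi_\ga'(x)$ are bounded and Lipschitz in $(\ga,x)\in\Gamma\times\R$.
\item[(C2)] The errors are independent with laws \eqref{model}, each $F_i$ is symmetric about zero, and for some $\lambda>0$
\[
\int\big[\rho_\ga(y-x)-\rho_\ga(y)\big]\,dF_i(y)\ge\lambda\min(x^2,1)\qquad\text{for all }i,\ x\in\R,\ \ga\in\Gamma .
\]
\end{enumerate}
For $\Gamma\subset(0,\infty)$, Condition (C1) holds for the loss \eqref{loss} and for Tukey's biweight $\rho_\ga(x)=1-(1-\ga x^2)_+^3$.

\section{Quoted inequalities}\label{appB}

In this appendix $C$ is an absolute constant.
\begin{enumerate}
\item[(T1)] If $\xi_1,\dots,\xi_n$ are independent and centred, with $|\xi_i|\le K$ and $\E\xi_i^2\le K$, then $\Pr(\|P[\xi]\|>x)\le2k\exp(-x^2/(3Kh))$ for $0<x\le1$. This is the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}, with norm and variance parameters at most $Kh$.
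\item[(T2)] Let $f$ be a function of independent variables, and let $f_j$ be its value when the $j$-th variable is replaced by an independent copy. For $q\ge2$, $\|f-\E f\|_{L^q}\le C\sqrt q\,\|(\sum_j(f-f_j)^2)^{1/2}\|_{L^q}$ \cite[Theorem 15.5]{BLM}.
\item[(T3)] A convex $1$-Lipschitz function $f$ of independent variables in $[-K,K]$ satisfies $\Pr(f>\E f+x)\le\exp(-x^2/(8K^2))$ \cite[Theorem 6.10]{BLM}.
\item[(T4)] If a continuous process satisfies $\|f_\ga-f_{\ga'}\|_{L^q}\le K|\ga-\ga'|$ for some $q\ge2$, then its oscillation over an interval of length $\omega$ has $L^q$ norm at most $CK\omega$. This is Kolmogorov's chaining bound: the $j$-th dyadic level contributes at most $2^{j/q}2^{-j}K\omega$.
\item[(T5)] For independent $Y_i$ and fixed $x_i\in\R^k$,
\[
\E\sup_{b,\,z}\Big|\frac1n\sum_i\big[1\{|Y_i-x_i^Tb|\le z\}-\Pr(|Y_i-x_i^Tb|\le z)\big]\Big|\le C\sqrt{k/n},
\]
since these sets form a Vapnik--Chervonenkis class of dimension $O(k)$ \cite[Chapter 13]{BLM}.
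\end{enumerate}

\end{document}
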